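# Asymptotic Efficiency of Adaptive Disjunctive Testing With Prepared Pools

Claude

*Autonomous unpublished manuscript*

**Abstract**—Each of $n$ items is active independently with probability $p$, and the active items must be found without error. An adaptive algorithm may test single items and pools prepared in advance. We ask how many pools must be prepared for its expected number of tests to attain, asymptotically, the information-theoretic bound $H=np\log_2(1/p)$. For $p\to0$ and $H\to\infty$, the answer is governed by the minimum expected cost $E(n,p)$ of two-stage testing, studied by Berger and Levenshtein. At least $(1-o(1))E(n,p)$ pools are necessary, even if prepared pools may be mixed arbitrarily, and $O(E(n,p))$ suffice without mixing. The lower bound is attained without mixing when $np/\ln n\to0$, and by mixing two pools at a time when $np/\ln n\to\infty$.

In the latter range we obtain three further results on testing without mixing. First, $1.099\,E(n,p)$ pools suffice. Second, we find the exact tradeoff between pools and tests for monotone algorithms, which include all algorithms that omit only positive pools. Third, if a positive result costs at least $2.67$ times as much as a negative one, we find the asymptotic number of pools needed for minimum cost, with no monotonicity assumption.

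**Index Terms**—Adaptive algorithms, disjunctive testing, information-theoretic bound, pool testing, random selection, spatial coupling.

## I. INTRODUCTION

A pool test tells whether a chosen set of items contains an active item. Such tests were introduced for blood screening [7], and their theory is surveyed in [1]. In the screening of clone libraries [3], a collection of pools is built once and then used with many probes. Two quantities therefore matter: the number of pools that are prepared, and the number of tests carried out for a probe.

A two-stage algorithm tests all prepared pools and then tests the unresolved items individually. Extending work of Knill [11], Berger and Levenshtein [2] found the order of its minimum expected cost $E(n,p)$ for a wide range of probabilities $p$ that an item is active. For $p=1/n$ this cost exceeds the information-theoretic bound by a factor of order $\ln n/\ln\ln n$. For $p=n^{-\beta}$, $0<\beta<1$, the factor is bounded. Mézard and Toninelli [13] proved that it is asymptotically at least $1/\ln2$, with equality for $\beta<1/2$.

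The information-theoretic bound can be approached by binary splitting [9], and also in a few stages, either without error [6] or with vanishing error probability [4]. These algorithms form new pools in response to earlier results. They thus differ from two-stage algorithms both in having more feedback and in having more pools at their disposal.

We show that feedback accounts for most, and often all, of the gain. Suppose that $p\to0$ and that the information-theoretic bound tends to infinity. If $np/\ln n\to0$, this bound is attained asymptotically by sequential use of single items and the pools of a suitable asymptotically optimal two-stage algorithm. If $np/\ln n\to\infty$, the same holds provided that two pools may be tested together, or that 10% more pools are prepared. With $(1-\varepsilon)E(n,p)$ pools, on the other hand, no algorithm comes within a constant factor even of the two-stage cost.

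Our main construction uses the spatially coupled matrices and weighted scores of Coja-Oghlan, Gebhard, Hahn-Klimroth, and Loick [4]. The new ingredient is a schedule in which the tests that locate the active items also prove that the other items are inactive. One of our lower bounds adapts the correlation argument of [13]. The number of distinct questions needed for optimal search for a single element was studied in [5]. We know of no earlier treatment of the corresponding problem for pool testing.

Section II states the problem precisely and outlines the results.

## II. RECONSTRUCTION ALGORITHMS WITH PREPARED POOLS

Let $X\subseteq N_n=\{1,\dots,n\}$ be the set of active items. Each item belongs to $X$ independently with probability $p=p(n)$. A pool $Z\subseteq N_n$ is *positive* if it meets $X$ and *negative* otherwise. A *reconstruction algorithm* is a deterministic adaptive sequence of pool tests that determines every $X\subseteq N_n$. We denote its expected number of tests by $T$. Put
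$$k=np,\qquad L=\ln\frac1p,\qquad H=\frac{kL}{\ln2}.$$
Throughout the paper we assume that
$$n\to\infty,\qquad p\to0,\qquad H\to\infty. \tag{1}$$
We write $a\lesssim b$ for $a\le(1+o(1))b$, and we use the functions
$$h(x)=-x\ln x-(1-x)\ln(1-x),\qquad f(x)=\ln x\,\ln(1-x),$$
both taken to be zero at $x=0$ and $x=1$.

*The Information-Theoretic Bound:* Label the two possible results of each test by positive numbers with sum one, and let $q(X)$ be the product of the labels along the run on $X$. Then $\sum_Xq(X)\le1$, and hence
$$\mathbf E\ln\frac1{q(X)}\ge nh(p)\ge kL. \tag{2}$$
Taking all labels equal to $1/2$ gives $T\ge H$.

We identify the rows $A_1,\dots,A_m$ of a binary $m\times n$ matrix $A$ with pools. Let $\bar X$ be the set of items that lie in no negative row, and put $c(A)=\mathbf E|\bar X\setminus X|$. The two-stage algorithm based on $A$ tests all rows, and then every item whose state is not yet determined. These items include $\bar X\setminus X$ and lie in $\bar X$, so for this algorithm
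$$m+c(A)\le T\le m+c(A)+k. \tag{3}$$
The minimum of its $T$ over all matrices is $E=E(n,p)$. By [2, Theorem 3], if $(\ln k)/\ln n\to0$ and $k/\ln n\to0$, then
$$E\gtrsim\frac{\log_2e}{4}\,\frac{(\ln n)^2}{\ln\frac{\ln n}{k}}. \tag{4}$$
The quantity $H$ increases with $p$ for $p<1/e$, so (1) implies that $k\ge(\ln n)^{-2}$ for large $n$. Using (4) for $k\le\ln n/\ln\ln n$ and $E\ge H$ otherwise, we get the first of the following statements. The second follows directly from (4).
$$E=\Omega\!\left(\frac{(\ln n)^2}{\ln\ln n}\right);\qquad H=o(E)\ \text{ if }k/\ln n\to0. \tag{5}$$

An *$(A,r)$-algorithm*, $1\le r\le\infty$, is a reconstruction algorithm in which every test is applied either to a single item or to a union of at most $r$ rows of $A$. The rows are the prepared pools, and $r=1$ means that they are never mixed. A sequence $m=m(n)$ is called *$r$-sufficient* if there exist $m\times n$ matrices $A$ and $(A,r)$-algorithms with $T\sim H$.

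We may assume that an $(A,1)$-algorithm tests no row and no item twice. Let $t_0$, $t_1$, and $u$ be its expected numbers of negative row tests, positive row tests, and individual tests, so that $T=t_0+t_1+u$. Let $C(X)$ be the set of rows that it tests with a negative result. The algorithm is called *monotone* if $X\subseteq X'$ implies $C(X')\subseteq C(X)$. An algorithm that omits only positive rows is monotone whatever the order of its tests, since then $C(X)$ is the set of all negative rows. In particular, two-stage algorithms are monotone.

Our aim is to find the smallest sufficient sequences. Section III gives constructions, Section IV gives lower bounds, and Section V combines them. The table shows some values that we attain, with $0<\beta<1$ and with constants rounded.

| $p$ | $r$ | prepared pools $m$ | expected tests $T$ |
|---|---|---|---|
| $1/n$ | 1 | $\sim E=\Theta((\ln n)^2/\ln\ln n)$ | $\sim H=\log_2n$ |
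| $n^{-\beta}$ | 2 | $\sim E\sim1.443\,H$ | $\sim H$ |
| $n^{-\beta}$ | 1 | $\sim E$ | $\sim1.086\,H$ |
| $n^{-\beta}$ | 1 | $\sim1.099\,E$ | $\sim H$ |

In the first two lines, both $m$ and $T$ are asymptotically optimal among all algorithms with prepared pools. The last two lines are the ends of the optimal tradeoff curve for monotone algorithms.

## III. UPPER BOUNDS TO THE NUMBER OF POOLS

A *layer* of $Q$ rows on a set $V\subseteq N_n$ is obtained by placing each item of $V$ in one of $Q$ rows, uniformly and independently. Different layers are always independent. We use the Chernoff, Hoeffding, and bounded-differences inequalities in their standard forms [12].

*Lemma 1:* Let $K=\lceil6k+\log_2n\rceil$. For any matrix $A$, possibly without rows, and any integer $j\ge0$, one can add $2Kj$ rows to $A$ so that the resulting matrix $A'$ satisfies
$$c(A')\le2^{-j}c(A)+1. \tag{6}$$

*Proof:* Add $j$ layers of $2K$ rows on $N_n$. The event $|X|>K$ has probability at most $2^{-K}\le1/n$, so it contributes at most $1$ to $c(A')$. If $|X|\le K$, at most half of the rows of each layer are positive. An inactive item then avoids all new negative rows with probability at most $2^{-j}$. Thus (6) holds on average, and hence for some choice of layers. ∎

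The idea of the main construction is to process the items block by block and to postpone each row until some of its blocks have been processed. If an active item has been found in the row by then, the row is omitted. Otherwise its test gives information about the remaining blocks, and a negative result also certifies its items in the earlier blocks.

Fix reals $\lambda>0$ and $\gamma\ge\gamma'>0$ and integers $1\le v\le w\le D$. Put
$$a=\frac\lambda w,\qquad Q=\left\lceil\frac k{aD}\right\rceil,\qquad d=\left\lceil\frac{\gamma aL}{\ln2}\right\rceil,\qquad d'=\left\lceil\frac{\gamma'aL}{\ln2}\right\rceil .$$
Divide $N_n$ into *blocks* $V_1,\dots,V_D$ whose sizes differ by at most one, and put $V_b=\emptyset$ for all other $b$. Define the *windows*
$$W_s=V_{s-w+1}\cup\dots\cup V_s,\qquad s=1,\dots,D+w-1.$$
The random matrix $A$ consists of $d$ layers of $Q$ rows on each window. The rows of the first $d'$ layers on each window are called *principal*. If $k\to\infty$, then
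$$m=(D+w-1)dQ\sim\left(1+\frac{w-1}D\right)\gamma H. \tag{7}$$

Let $g(z)=-\ln(1-e^{-z})$. We require that
$$\gamma\lambda g(\lambda)=\gamma f(e^{-\lambda})>\ln2, \tag{8}$$
$$\gamma'a\sum_{j=1}^ve^{-(w-j)a}g(ja)>\ln2, \tag{9}$$
and we fix $\eta>0$ such that both left-hand sides exceed $(1+4\eta)\ln2$.

The function $e^zg(z)=\sum_{i\ge1}e^{-(i-1)z}/i$ is decreasing. It is the derivative of $e^zh(e^{-z})$, which vanishes at $z=0$. Therefore, if $w\to\infty$ and $va\to\mu\in(0,\lambda]$, the left-hand side of (9) tends to
$$\gamma'\int_0^\mu e^{z-\lambda}g(z)\,dz=\gamma'e^{\mu-\lambda}h(e^{-\mu}). \tag{10}$$

The *check rows* of an item $i\in V_b$ are the $vd'$ principal rows on $W_b,\dots,W_{b+v-1}$ that contain $i$. A check row on $W_{b+j-1}$ has weight $g(ja)$. It is *clean* if it contains no active item of $V_1\cup\dots\cup V_{b-1}$. The *score* of $i$ is the total weight of its clean check rows. We call $i$ a *suspect* if all its check rows are positive and its score is at least $(1+2\eta)L$.

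Given $\varepsilon>0$, we say that $X$ is *regular* for $A$ if the following conditions hold.

* **(R1)** For every layer and every union $V$ of $j$ nonempty blocks of its window, $0\le j\le w$, the fraction of rows of the layer that miss $X\cap V$ is within $\varepsilon$ of $e^{-ja}$.
* **(R2)** The set of suspects is $X$, and $\bar X=X$.

*Lemma 2:* Suppose that (8) and (9) hold and that $(\ln L)^2\le k\le3L^2$. For every sufficiently small fixed $\varepsilon$, there is a realization of $A$ for which $X$ is regular with probability $1-o(1/L)$. If $k/L\to\infty$, it can be chosen so that also $c(A)=o(1)$.

*Proof:* Let both $X$ and $A$ be random. For fixed $\varepsilon'>0$, with probability $1-e^{-\Omega(k)}$ every block contains $(1\pm\varepsilon')k/D$ active items. Given such an $X$, the fraction in (R1) has mean $(1-1/Q)^{|X\cap V|}$, which is within $\varepsilon/2$ of $e^{-ja}$ if $\varepsilon'$ is small. Moving one active item changes this fraction by at most $1/Q$. There are $O(L)$ choices of a layer and a set $V$, so the bounded-differences inequality shows that (R1) fails with probability $O(L)e^{-\Omega(k)}$.

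Consider an active item $i\in V_b$. Condition on $X$ and on the columns of the active items in earlier blocks, and assume the part of (R1) that concerns only those blocks. The check rows of $i$ are independent and uniform in their layers, and all are positive. The window $W_{b+j-1}$ has at most $w-j$ nonempty blocks before $V_b$, so a check row on it is clean with probability at least $e^{-(w-j)a}-\varepsilon$. By (9), the mean score is at least $(1+3\eta)L$ for small $\varepsilon$. By Hoeffding's inequality, $i$ fails to be a suspect with probability $e^{-\Omega(L)}$.

Now consider an inactive item $i\in V_b$. Condition on $X$ and on the columns of all active items, and assume (R1). In a layer on $W_{b+j-1}$, let $\alpha$ be the fraction of rows with no active item from earlier blocks, and let $\alpha_0$ be the fraction of negative rows. If the window has $l$ nonempty blocks before $V_b$, then
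$$\alpha\le e^{-la}+\varepsilon,\qquad \alpha_0\ge e^{-(l+j)a}-\varepsilon\ge\alpha e^{-ja}-2\varepsilon .$$
Let $Y$ equal $\exp(\text{score})$ if all check rows of $i$ are positive, and zero otherwise. Then $Y$ is a product of $vd'$ independent factors, one for each check row. The factor for the layer just considered has mean
$$1-\alpha+\frac{\alpha-\alpha_0}{1-e^{-ja}}\le1+\frac{2\varepsilon}{1-e^{-a}}.$$
Hence $\mathbf EY\le e^{\eta L}$ for small $\varepsilon$. By Markov's inequality, $i$ is a suspect with probability at most $p^{1+\eta}$.

The item $i$ belongs to $wd$ layers in all, and in each of them the fraction of negative rows is at least $e^{-\lambda}-\varepsilon$. By (8), for small $\varepsilon$ the probability that $i\in\bar X$ is at most
$$(1-e^{-\lambda}+\varepsilon)^{wd}\le p^{1+\eta}.$$

Summing over the items, we find that $X$ is irregular with probability at most
$$O(L)e^{-\Omega(k)}+ke^{-\Omega(L)}+2kp^\eta=o(1/L).$$
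Since $n=ke^L$, the mean of $c(A)$ is at most $O(kL)e^{L-\Omega(k)}+kp^\eta$, which is $o(1)$ if $k/L\to\infty$. By Markov's inequality, there is a realization of $A$ for which both the probability of irregularity and $c(A)$ are at most three times their means. ∎

We use this matrix in two algorithms. An item is called *confirmed* once its individual test has been positive.

*Algorithm I:* For $b=1,\dots,D$, carry out step $b$ as follows.

1. Open the window $W_{b+v-1}$; for $b=1$, open all of $W_1,\dots,W_v$. Test each principal row on a newly opened window if it contains no confirmed item, and record it as positive otherwise.
2. Compute the suspects in $V_b$ from the recorded results, using the confirmed items in place of the active items of earlier blocks. Test these items individually, one at a time. If one of them is inactive, go at once to the completion.

*Completion:* Test every row that contains no confirmed item and has neither been tested alone nor been part of a negative test. Then test individually every untested item that lies in no negative test.

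*Algorithm II:* This differs from Algorithm I only in part 1 of the steps $b>w$. Form a queue of the nonprincipal rows on $W_{b-1}$ that contain no confirmed item. While the queue is nonempty, test each principal row together with the first row of the queue, and record the result as that of the principal row. Remove the first row from the queue whenever the result is negative. Discard the queue at the end of the step.

Both algorithms are correct for every $X$, because every item is finally tested individually or lies in a negative test. Every negative row becomes part of a negative test. Hence Algorithm I is monotone, and both algorithms use at most $|\bar X|+1$ individual tests. They use at most $2m$ other tests.

If $X$ is regular, then after step $b$ the confirmed items are exactly those of $X\cap(V_1\cup\dots\cup V_b)$. Indeed, if this holds after step $b-1$, then every row in the queue of step $b$ is negative. The recorded results are therefore true, and (R2) gives the assertion for $b$.

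*Theorem 1:* Let $k/\ln n\to\infty$.

a) Suppose that positive numbers $\rho,\tau_0,\tau_1$, and $\tau=\tau_0+\tau_1$ satisfy
$$\tau\le\rho,\qquad \tau\,h(\tau_0/\tau)\ge\ln2,\qquad \rho\,f(\tau_0/\rho)\ge\ln2. \tag{11}$$
Then there exist matrices with $m\sim\rho H$ and monotone $(A,1)$-algorithms with $t_0\sim\tau_0H$, $t_1\sim\tau_1H$, and $u=O(k)$.

b) There exist matrices with $m\sim H/\ln2$ and $c(A)=o(k)$, and $(A,2)$-algorithms with $T\sim H$.

*Proof:* We have $k/L\to\infty$. If $k>3L^2$, divide $N_n$ into $\lfloor k/L^2\rfloor$ parts whose sizes differ by at most one, and treat them separately. The expected number of active items in each part lies between $L^2-1$ and $2L^2$. All quantities in the theorem add over the parts, and monotonicity is preserved. We may therefore assume that Lemma 2 applies.

It is enough to obtain each asymptotic equality up to a factor $1+O(\delta)$ for every small fixed $\delta>0$, since $\delta$ can then be made to tend to zero slowly. In both parts we first choose $w$, then $D\ge w/\delta$, and then a small $\varepsilon\le\delta$. Irregular sets $X$ contribute $o(m)$ to the expected number of row tests. The expected number of individual tests is at most $k+c(A)+1\le2k=o(H)$.

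a) Put
$$\lambda=\ln\frac\rho{\tau_0},\qquad \mu=\ln\frac\tau{\tau_0},\qquad \gamma=\gamma'=(1+\delta)\rho,\qquad v=\left\lceil\frac{w\mu}\lambda\right\rceil .$$
Then $0<\mu\le\lambda$, and (8) holds. The limit (10) equals $(1+\delta)\tau h(\tau_0/\tau)>\ln2$. Thus for large $w$ we have (9) and $|va-\mu|\le\delta$.

Apply Algorithm I to a regular $X$. A window $W_s$ with $w\le s\le D$ has $w$ nonempty blocks, and it is opened when exactly $w-v$ of them have been processed. By (R1), the fraction of its rows that are tested is within $\varepsilon$ of $e^{-(w-v)a}$, and the fraction that are negative is within $\varepsilon$ of $e^{-\lambda}$. The other windows carry at most $2\delta m$ rows. Consequently,
$$\frac{t_0}m=\frac{\tau_0}\rho+O(\delta),\qquad \frac{t_0+t_1}m=\frac\tau\rho+O(\delta),$$
and (7) completes the proof of a).

b) Put $\lambda=\ln2$, $v=w$, $\gamma=(1+\delta)/\ln2$, and $\gamma'=1+\delta$. Then (8) holds, and (9) holds for large $w$ by (10).

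Apply Algorithm II to a regular $X$. At a step $b>w$, the queue has at most $(d-d')Q(\frac12+\varepsilon)$ rows, all negative. The opened window has at least $d'Q(\frac12-\varepsilon)$ negative principal rows. Since $d/d'\to1/\ln2<2$, the queue is emptied if $\varepsilon$ is small. The completion therefore tests no row on $W_w,\dots,W_{D-1}$. The number of tests involving rows is at most
$$m\,\frac{d'}d+2\delta m=(1+O(\delta))H.$$
Together with (7) and $T\ge H$, this proves b). ∎

When $k=O(\ln n)$, unusually large sets $X$ affect the number of pools that must be prepared. We handle them by keeping a two-stage matrix in reserve.

*Theorem 2:* If $k=O(\ln n)$, there is a $1$-sufficient sequence with $m\lesssim E+2H$.

*Proof:* Here $L\sim\ln n$. Applying Lemma 1 to the matrix without rows, with $j=\lceil\log_2n\rceil$, and using (3), we get $E=O(L^2)$.

Next apply Lemma 1 to an optimal two-stage matrix, with $j=\lceil\log_2E\rceil$. This adds $O(L\ln L)$ rows, which is $o(E)$ by (5). We obtain a *reserve matrix* $A^0$ with $m_0\lesssim E$ rows and $c(A^0)\le2$. If the two-stage algorithm for $A^0$ is called on an event of probability $\pi$, it adds at most $\pi m_0+k+2$ to the expected number of tests. This is $o(H)$ provided that
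$$\pi=o(k/L). \tag{12}$$
We distinguish two ranges of $k$.

First let $k\ge(\ln L)^2$. Use Lemma 2 with $\lambda=\ln4$, $\gamma=\gamma'=2(1+\delta)$, and $w=2v$ large. Choose $D$ and $\varepsilon$ as in the preceding proof. Condition (8) holds because $2f(1/4)>0.79>\ln2$, and (9) follows from (10) with $\mu=\ln2$.

Run Algorithm I, but if the completion leaves any item to be tested individually, call the reserve instead. This does not happen for regular $X$, so (12) holds. As in Theorem 1 a), the matrix has $(2+O(\delta))H$ rows, and the expected fraction of them that are tested is $\frac12+O(\delta)$. Letting $\delta\to0$ slowly proves the assertion in this range.

Now let $k<(\ln L)^2$. We use the familiar device of isolating the active items by a random partition (compare [6]). Give the items distinct subsets $S_i\subset\{1,\dots,\ell\}$ of size $\lfloor\ell/2\rfloor$, where $\ell\sim\log_2n$. Take three layers of $G=\lceil\sqrt L\rceil$ rows on $N_n$. Prepare the pool $N_n$, every row $Z$ of these layers, and all pools
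$$Z_x=\{i\in Z:\ x\in S_i\},\qquad x=1,\dots,\ell .$$
There are $O(L^{3/2})=o(E)$ of these pools.

Test $N_n$, and stop if it is negative. Otherwise make an attempt with the first layer: test its rows, and for every positive row $Z$ test $Z_1,\dots,Z_\ell$. The results reveal the union of the sets $S_i$ over $i\in X\cap Z$. This union has size $\lfloor\ell/2\rfloor$ exactly when $|X\cap Z|=1$, and it then identifies the active item. Thus the attempt either determines $X$ or shows that two active items share a row. In the latter case try the next layer. After three failures, call the reserve.

Given $|X|=z\ge1$, an attempt uses at most $z(G+\ell)$ tests. The layers fail independently, each with probability at most $z^2/G$. For fixed $j\ge1$ we have $\mathbf E|X|^j=O(k(1+k)^{j-1})$. Hence, on average over the layers,
$$\pi\le G^{-3}\,\mathbf E|X|^6=o(k/L),$$
and the expected number of tests made before the reserve is at most
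$$1+(G+\ell)\left(k+2G^{-1}\mathbf E|X|^3\right)\sim H.$$
For some choice of layers the total expected number of tests does not exceed its average. ∎

## IV. UNIVERSAL BOUNDS TO THE NUMBER OF POOLS

The bounds of this section hold for all matrices. They rest on one observation: in any run of a reconstruction algorithm, every inactive item $i$ lies in a negative test. Otherwise $X$ and $X\cup\{i\}$ would produce the same run.

*Theorem 3:* If a sequence of $(A,\infty)$-algorithms has $T=O(E)$, then $m\gtrsim E$.

*Proof:* A union of rows that contains an item of $\bar X\setminus X$ is positive. Every such item must therefore be tested individually, and so $c(A)\le T=O(E)$. By (5) and $k=o(H)$, the number $K$ of Lemma 1 is $o(E)$. Choose $j\to\infty$ so slowly that $Kj=o(E)$. Then (3) and (6) give
$$E\le m+2Kj+2^{-j}c(A)+1+k=m+o(E).$$
∎

In particular, if $m\le(1-\varepsilon)E$ for a fixed $\varepsilon>0$, then $T/E\to\infty$.

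We turn to algorithms without mixing. For $0<x<1$ we have $-\ln(1-x)<x/(1-x)$ and $-\ln x<(1-x)/x$. It follows that
$$f''(x)=-\frac{\ln(1-x)}{x^2}-\frac{2}{x(1-x)}-\frac{\ln x}{(1-x)^2}<0 .$$
Thus $f$ is strictly concave, and by symmetry its maximum is $f(1/2)=(\ln2)^2$.

*Lemma 3:* Let $L\ge2$ and $t=t_0+t_1$. Every $(A,1)$-algorithm satisfies
$$t\,h(t_0/t)\ge kL-k\ln L-\frac{2u}L, \tag{13}$$
where the left-hand side is zero if $t=0$. If the algorithm is monotone, or if $t_0\ge m/2$, then also
$$m\,f(t_0/m)\ge kL-k\ln\left(1+\frac uk\right). \tag{14}$$

*Proof:* In (2), label the negative and positive results of a row test by $\sigma$ and $1-\sigma$, and those of an individual test by $1-1/L$ and $1/L$. The expected number of positive individual tests is at most $k$. Hence
$$kL\le t_0\ln\frac1\sigma+t_1\ln\frac1{1-\sigma}+\frac{2u}L+k\ln L .$$
Taking the infimum over $\sigma$ gives (13).

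For (14) we follow the method of [13]. If the algorithm is monotone, let $R(X)=C(X)$. Otherwise let $R(X)$ be the set of all negative rows. In both cases $R(X)$ consists of negative rows, contains $C(X)$, and does not increase when $X$ increases. Put $x_j=\Pr\{A_j\in R(X)\}$. Then $x_j\le e^{-p|A_j|}$, and so for every nonempty row
$$|A_j|\ln(1-x_j)\ge-f(x_j)/p .$$

An item that lies in no row of $R(X)$ is active or is tested individually. The events $\{A_j\notin R(X)\}$ are increasing, and increasing events are positively correlated under a product measure [8]. Together with the inequality between arithmetic and geometric means, this gives
$$k+u\ \ge\ \sum_{i=1}^n\ \prod_{j:\,i\in A_j}(1-x_j)\ \ge\ n\exp\Big(-\frac1k\sum_{j=1}^mf(x_j)\Big).$$
By concavity, the mean $\bar x$ of the $x_j$ satisfies
$$mf(\bar x)\ge k\ln\frac n{k+u}=kL-k\ln\left(1+\frac uk\right).$$
In the monotone case $\bar x=t_0/m$. In the other case $\bar x\ge t_0/m\ge1/2$, and hence $f(\bar x)\le f(t_0/m)$. ∎

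If $u=O(H)$, the right-hand sides of (13) and (14) are both $(1-o(1))H\ln2$.

## V. ASYMPTOTIC BEHAVIOR OF THE MINIMUM NUMBER OF POOLS

First we record that
$$E\sim\frac H{\ln2}\qquad\text{if }k/\ln n\to\infty. \tag{15}$$
The upper bound follows from Theorem 1 b) and (3). The lower bound follows by applying (14) to an optimal two-stage algorithm. We make no claim of novelty for (15); see [13] and, for the analysis of nearly constant column weights, [10].

By strict concavity, $f(x)/x$ and $h(x)/x$ decrease strictly from $\infty$ to $0$ on $(0,1)$. For $0<\sigma<1$, define $y(\sigma)$, $\rho(\sigma)$, and $\tau(\sigma)$ by
$$\frac{f(y(\sigma))}{y(\sigma)}=\frac{h(\sigma)}\sigma,\qquad \rho(\sigma)=\frac{\ln2}{f(y(\sigma))},\qquad \tau(\sigma)=\frac{\ln2}{h(\sigma)}. \tag{16}$$
Then $y(\sigma)$ is increasing and $y(\sigma)\rho(\sigma)=\sigma\tau(\sigma)$. Taking $\mu=\lambda$ in the identity (10), whose integrand is decreasing, shows that $h\ge f$. Hence $y(\sigma)\le\sigma$ and $\tau(\sigma)\le\rho(\sigma)$. It follows that the triple
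$$(\rho,\tau_0,\tau_1)=\big(\rho(\sigma),\ \sigma\tau(\sigma),\ (1-\sigma)\tau(\sigma)\big) \tag{17}$$
satisfies (11).

Let $\sigma_0$ be defined by $y(\sigma_0)=1/2$. Numerically,
$$y(\tfrac12)\approx0.3154,\qquad \rho(\tfrac12)\approx1.5853,\qquad \tau(\tfrac12)=1,$$
$$\sigma_0\approx0.6642,\qquad \rho(\sigma_0)=\frac1{\ln2},\qquad \tau(\sigma_0)\approx1.0861 .$$

*Theorem 4:* Let $p\to0$ and $H\to\infty$.

a) Every $\infty$-sufficient sequence satisfies $m\gtrsim E(n,p)$. The sequence $\lfloor4E(n,p)\rfloor$ is $1$-sufficient.

b) If $np/\ln n\to0$, there is a $1$-sufficient sequence with $m\sim E(n,p)$.

c) If $np/\ln n\to\infty$, there is a $2$-sufficient sequence with $m\sim E(n,p)$. There is also a $1$-sufficient sequence with $m\sim\kappa E(n,p)$, where $\kappa=\rho(\frac12)\ln2\approx1.0988$.

*Proof:* The lower bound in a) follows from Theorem 3, since $H\le E$. Part b) follows from this bound, Theorem 2, and (5). Part c) follows from (15) and Theorem 1, using (17) with $\sigma=1/2$.

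For the remaining assertion of a), let $T^*$ be the least expected number of tests of an $(A,1)$-algorithm with $\lfloor4E\rfloor$ rows. Every subsequence contains a further subsequence on which $k/\ln n$ is bounded or tends to infinity. On it $T^*\sim H$, by Theorem 2 or by c), because unused rows may always be added. Hence $T^*\sim H$. ∎

*Theorem 5:* Let $p\to0$ and $np/\ln n\to\infty$, and let $\rho,\tau_0,\tau_1>0$. Monotone $(A,1)$-algorithms with
$$m\sim\rho H,\qquad t_0\sim\tau_0H,\qquad t_1\sim\tau_1H,\qquad u=O(H)$$
exist if and only if (11) holds. If $\tau_0>\rho/2$, the same criterion holds for arbitrary $(A,1)$-algorithms.

*Proof:* Sufficiency is Theorem 1 a). Necessity follows from $t_0+t_1\le m$ and Lemma 3. ∎

The first consequence is the tradeoff between pools and tests.

*Corollary 1:* Let $p\to0$, $np/\ln n\to\infty$, and $\frac12\le\sigma\le\sigma_0$. There exist monotone $(A,1)$-algorithms with $m\sim\rho(\sigma)H$ and $T\sim\tau(\sigma)H$. Every sequence of monotone $(A,1)$-algorithms with $m\lesssim\rho(\sigma)H$ has $T\gtrsim\tau(\sigma)H$.

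*Proof:* Existence follows from Theorem 1 a) and (17). For the lower bound, add unused rows so that $m\sim\rho(\sigma)H$. It is enough to consider a subsequence on which $T=O(H)$ and $t_0/H$ and $t_1/H$ have limits $\tau_0$ and $\tau_1$. Put $\tau=\tau_0+\tau_1$.

By (14), $f(\tau_0/\rho(\sigma))\ge f(y(\sigma))$. Since $y(\sigma)\le1/2$, this gives
$$\tau_0\ge y(\sigma)\rho(\sigma)=\sigma\tau(\sigma).$$
If $\tau_0\le\sigma\tau$, it follows that $\tau\ge\tau(\sigma)$. If $\tau_0>\sigma\tau$, then $h(\tau_0/\tau)\le h(\sigma)$, and (13) gives the same conclusion. ∎

For example, $1.481H$ pools, about 2.6% more than the minimum, already bring the expected number of tests below $1.02H$.

Now suppose that negative and positive results have fixed positive costs, as when a positive result requires further laboratory work. After scaling, these costs are $\log_2(1/\sigma)$ and $\log_2(1/(1-\sigma))$ for a unique $\sigma\in(0,1)$. By (2), every reconstruction algorithm has expected cost at least $H$. Equal costs correspond to $\sigma=1/2$. We have $\sigma\ge\sigma_0$ whenever a positive result costs at least $2.67$ times as much as a negative one.

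*Corollary 2:* Let $p\to0$, $np/\ln n\to\infty$, and $0<\sigma<1$. Expected cost $\sim H$ is attained by monotone $(A,1)$-algorithms with $m\sim\rho(\sigma)H$. Conversely, monotone $(A,1)$-algorithms with expected cost $\sim H$ have $m\gtrsim\rho(\sigma)H$. If $\sigma\ge\sigma_0$, this lower bound holds for all $(A,1)$-algorithms.

*Proof:* The algorithms given by Theorem 1 a) for the triple (17) have expected cost $\sim\tau(\sigma)h(\sigma)H/\ln2=H$.

Conversely, suppose that the expected cost is $\sim H$, so that $T=O(H)$. Suppose also that along a subsequence $m/H\to\rho<\rho(\sigma)$, $t_0/H\to\tau_0$, and $t_1/H\to\tau_1$. With $\tau=\tau_0+\tau_1$, (13) gives
$$\tau_0\ln\frac1\sigma+\tau_1\ln\frac1{1-\sigma}\ \le\ \ln2\ \le\ \tau h(\tau_0/\tau).$$
The left-hand side exceeds the right-hand side unless $\tau_0=\sigma\tau$. Therefore $\tau_0=\sigma\tau(\sigma)=y(\sigma)\rho(\sigma)$. The number $y=\tau_0/\rho$ then exceeds $y(\sigma)$, and
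$$\rho f(y)=\tau_0\frac{f(y)}y<\tau_0\frac{h(\sigma)}\sigma=\ln2 .$$
For monotone algorithms this contradicts (14). If $\sigma\ge\sigma_0$, then $y>1/2$, so (14) applies to every $(A,1)$-algorithm and gives the same contradiction. ∎

Two constants remain undetermined. When $np/\ln n\to\infty$ and the costs are equal, we have shown only that the least number of pools for unrestricted $(A,1)$-algorithms lies asymptotically between $E$ and $\kappa E$. The upper value is exact for monotone algorithms, and it would be exact in general if (14) held without monotonicity. When $np$ is of order $\ln n$, Theorem 4 a) determines the least number of pools only up to a constant factor.
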